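# Overcomplete Independent Component Analysis via SDP up to the Identifiability Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semi-definite program (SDP) that Podosinnikova et al. (2019) use to extract a mixing component in overcomplete independent component analysis with $k$ sources in dimension $p$. For uniformly random components, they proved exact recovery with a random rank-one objective when $k<(2-\varepsilon)p\log p$, and conjectured a phase transition at $p^2/4$. We prove a guarantee for the same program that holds for all $k\le(1-\varepsilon)p^2/2$ and for all objectives simultaneously. The program is exact whenever the largest of the $k$ objective values of the components dominates the others in magnitude and exceeds $C/\sqrt p$ times their Euclidean norm. This contains the earlier theorem, and both the constant $1/2$ and the order $p^{-1/2}$ are optimal. For bounded sources, a population generalized covariance matrix is such an objective, so one solve recovers a component at up to twice the conjectured rate. We also give an error bound for the penalized program used with noisy data.

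## 1 Introduction

In *independent component analysis (ICA)*, an observation $x\in\mathbb R^p$ is generated as
$$x=D\alpha, \tag{1}$$
where the *sources* $\alpha_1,\dots,\alpha_k$ are independent. The columns $d_1,\dots,d_k$ of $D$ are the unknown *mixing components*, and the model is *overcomplete* when $k>p$.

The OverICA algorithm of Podosinnikova et al. (2019) first estimates the span $W$ of the *atoms* $A_i:=d_id_i^\top$. It then picks a matrix $G$ in the space $\mathcal S_p$ of symmetric matrices and solves
$$\text{maximize }\langle G,B\rangle\quad\text{subject to}\quad B\in W,\quad \operatorname{Tr}B=1,\quad B\succeq0. \tag{2}$$
Their main theorem takes the $d_i$ and a vector $u$ uniform on the sphere and sets $G=uu^\top$. It states that the solution is an atom with high probability if $k<(2-\varepsilon)p\log p$. Simulations with a Gaussian $G$ led them to conjecture a transition at $k=p^2/4$. We know of no stronger published guarantee for (2).

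Generic atoms are determined by $W$ for $k\le\binom p2$, and are not for $k\ge\binom p2+2$ (Wang and Seigal, 2026). Other algorithms recover quadratically many atoms (De Lathauwer et al., 2007; Johnston et al., 2023; Dastidar et al., 2025). They work with fourth-order tensors, and their analyses do not apply to (2), whose variable is a single $p\times p$ matrix.

The dual of (2) is a form of *ellipsoid fitting*: it asks for $Z\succeq0$ with prescribed values $d_i^\top Zd_i$. For Gaussian points and equal values, Saunderson et al. (2013) conjectured the threshold $p^2/4$. This was proved by Misiakiewicz and Wen (2026), de la Cerda et al. (2026), and Koehler and Sohn (2026).

The result closest to ours is Theorem 1.9 of Koehler and Sohn, which treats vectors with independent coordinates when $k/p^2$ tends to a limit in $(0,1/2)$. In our normalization, it realizes every perturbation $h$ of the values, up to an additive constant, by a change of $Z$ of operator norm $O(\|h\|_2/\sqrt p+\|h\|_\infty\log^4p)$. The Euclidean scale and the limit $1/2$ are the same as ours. A certificate for (2), however, must bring one value from $1$ to exactly $0$. It therefore lies on the boundary of the semi-definite cone, which such a perturbation bound does not reach.

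We make two contributions: (a) a condition on $G$, optimal in order, under which (2) is exact for all $k\le(1-\varepsilon)p^2/2$, and (b) its consequences for specific objectives and for noisy subspaces. Section 2 states the results, and the appendices contain the proofs.

## 2 Exact Recovery via SDP

### 2.1 Assumptions

Unless stated otherwise, we work under the following assumption.

**Assumption 2.1.** The $d_i$ are independent and uniform on the unit sphere of $\mathbb R^p$, and $p<k\le(1-\varepsilon)p^2/2$ for a fixed $\varepsilon\in(0,1)$.

An event holds *with high probability* if its probability tends to $1$ as $p\to\infty$. The *scores* of an objective $G$ are $c_i:=d_i^\top Gd_i$, and $c:=(c_1,\dots,c_k)$.

### 2.2 The Semi-Definite Program

**Theorem 2.1.** *There is $C=C(\varepsilon)$ such that, with high probability, the following holds for every $G\in\mathcal S_p$. If*
$$\max_ic_i=\|c\|_\infty>\frac{C}{\sqrt p}\,\|c\|_2, \tag{3}$$
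*then the maximizers of (2) are exactly the convex combinations of the atoms of largest score. In particular, if there is no tie, the atom of largest score is the unique maximizer.*

The objective may depend on $D$ in any way, and no gap between the top two scores is needed.

Replacing $G$ by $G-\lambda I$ does not change the maximizers, so it suffices to check (3) after a shift. The equality in (3) always holds for one of $\pm G$, and it holds for every $G\succeq0$. For traceless $G$, Lemma A.1 gives $\|c\|_2=O(\|G\|_F)$. Hence a normalized correlation of order $p^{-1/2}$ between $G$ and some atom is enough for one of $\pm G$ to satisfy (3).

Theorem 2.1 contains the theorem of Podosinnikova et al. Indeed, let $G=uu^\top$ and $p<k\le2p\log p$. With high probability $\max_ic_i\ge(\log p)/p$. Since $\mathbb E\|c\|_2^2\le3k/p^2$, with high probability also $\|c\|_2/\sqrt p\le(\log p)^{3/4}/p$, so (3) holds. For $k\le p$, the $d_i$ are linearly independent and the feasible set is just the convex hull of the atoms.

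**Intuition.** Write a feasible point as $B=\sum_i\beta_iA_i$, so that $\sum_i\beta_i=1$. We show that
$$\beta\in\operatorname{conv}\Big(\{z:\|z\|_1\le1\}\cup\{y:\|y\|_2\le C/\sqrt p\}\Big). \tag{4}$$
Thus the feasible set lies in a small ball with long spikes, and the atoms are tips of spikes. Condition (3) says that the objective is larger at a tip than anywhere on the ball.

### 2.3 The Convex Relaxation

In practice one only has an estimate $\widehat W\subseteq\mathcal S_p$ of $W$, and OverICA solves
$$\text{maximize }\langle G,B\rangle-\frac\mu2\operatorname{dist}_F(B,\widehat W)^2\quad\text{subject to}\quad\operatorname{Tr}B=1,\quad B\succeq0. \tag{5}$$

**Theorem 2.2.** *There is $C'=C'(\varepsilon)$ such that, with high probability, the following holds for all $\widehat W$, $G$, $i$ and $\nu>0$. Suppose that the orthogonal projections onto $W$ and $\widehat W$ differ by at most $\nu$ in operator norm, that $\|G\|_F\le1$, and that*
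$$g:=c_i-\max\Big\{\max_{j\ne i}|c_j|,\ C\|c\|_2/\sqrt p\Big\}>0.$$
*Then every maximizer $B^*$ of (5) with $\mu=\sqrt p/\nu$ satisfies $\|B^*-A_i\|_F\le C'\sqrt p\,\nu/g$.*

### 2.4 The Choice of $G$

Neither of the following two choices requires a prior estimate of $D$.

**Generalized Covariance Matrices.** The first step of OverICA computes matrices of the form $\mathcal C_x(t):=\nabla^2\log\mathbb E\,e^{t^\top x}$. A matrix of this form can also serve as the objective.

**Corollary 2.3.** *Suppose that $|\alpha_i|\le K$ and $\operatorname{var}(\alpha_i)\ge1$ for all $i$, with $K$ fixed. There is $C'=C'(\varepsilon,K)$ with the following property. If $t$ is independent of $D$ and $C'k/\sqrt p\le\|t\|_2\le k$, then with high probability the unique maximizer of (2) with $G=\mathcal C_x(t)$ is an atom.*

This covers the uniform sources in the experiments of Podosinnikova et al., after rescaling. It is a population statement, and we do not claim that $\mathcal C_x(t)$ can be estimated efficiently for such large $t$.

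**Resampling.** The clustering variant of OverICA solves (2) for many random objectives. Let $\pi_i$ be the probability, over a uniform unit vector $u$ and for given $D$, that $A_i$ is the unique maximizer for $G=uu^\top$.

**Theorem 2.4.** *There is $C'=C'(\varepsilon)$ such that, with high probability, for all $i$,*
$$\exp\big(-C'(\log p+\sqrt{k/p}\,)\big)\le\pi_i\le3\exp\big(-\sqrt{k/p}\,/C'\big).$$

Hence, from $W$ alone, $\exp(O(\log p+\sqrt{k/p}))$ solves produce a list that contains *all* atoms with high probability. This exponent is optimal in order when $k\ge p^{1+\Omega(1)}$.

### 2.5 Identifiability

Neither the order in (3) nor the range of $k$ can be improved.

**Proposition 2.5.** *Let the $d_i$ be independent uniform unit vectors, with $p\ge2$. Almost surely:*

*(a) If $p<k\le p(p+1)/2$, there is a $G$ with $\max_ic_i=\|c\|_\infty=\|c\|_2/\sqrt p>0$ for which no atom is a maximizer of (2).*

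*(b) If $k\ge\binom p2+2$, then for Lebesgue-almost every $G$ no atom is a maximizer of (2).*

For $k\le p^2$, Lemma A.1 shows that with high probability (3) holds on a neighborhood of $A_1-I/p$. Part (b) therefore shows that Theorem 2.1 is false for $\binom p2+2\le k\le p^2$.

## 3 Conclusion

The program (2) is exact up to the identifiability limit $k\sim p^2/2$ for every objective satisfying (3), and its relaxation is stable under perturbation of the subspace. In particular, $p^2/4$ is not a limit of the program itself. We do not prove the $p^2/4$ conjecture for a Gaussian $G$ independent of $D$, since that objective does not satisfy (3) when $k$ is quadratic. Our constants are large and have not been optimized.

## Appendix A: Technical Details

### A.1 Notation and Cited Results

Throughout, $p$ is sufficiently large. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. Positive and negative parts are $y_\pm\ge0$ for vectors and $M_\pm\succeq0$ for symmetric matrices. For $H\subseteq[k]$, the restriction of $y$ to $H$ is $y_H$, and $D_H$ is the matrix with columns $d_i$, $i\in H$. Let $\delta_r(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $r$. It satisfies $\delta_r(M)\le\|M\|_*/\sqrt{r+1}$.

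Define
$$\mathcal A(y):=\sum_iy_iA_i,\qquad\mathcal A_0(y):=\sum_iy_i(A_i-I/p).$$
Then $\|\mathcal A(y)\|_F^2=\|\mathcal A_0(y)\|_F^2+(\sum_iy_i)^2/p$. Besides textbook tail bounds, we use three known results.

**(F1)** (Ledoux, 2001.) Equip a finite product of unit spheres of $\mathbb R^p$ with the uniform measure and the Frobenius distance. If two sets are at distance at least $h$ and one has measure at least $1/2$, then the other has measure at most $2e^{-a_0ph^2}$. The constant $a_0>0$ is absolute.

**(F2)** (Adamczak et al., 2011, Theorem 3.3 and Section 3.2.3 of the arXiv version.) Let $v_1,\dots,v_N\in\mathbb R^n$ be independent centered random unit vectors. Suppose the one-dimensional marginals of $\sqrt n\,v_i$ have subexponential norm $O(1)$, and let $s\le\min(n,N)$. With probability $1-O(e^{-\Omega(\sqrt s)})$, every $s$-sparse unit vector $y$ satisfies
$$\Big|\,\big\|\textstyle\sum_iy_iv_i\big\|^2-1\Big|=O\Big(\sqrt{s/n}\,\log\frac{eN}{s\sqrt{s/n}}\Big).$$

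**(F3)** (Candès and Plan, 2011, Lemma 3.1.) For $h\in(0,1]$, the $p\times p$ matrices of rank at most $r$ and unit Frobenius norm have an $h$-net of size at most $(9/h)^{(2p+1)r}$.

### A.2 Conditioning of the Atoms

The first lemma applies (F2) to centered atoms, as was done by Fengler and Jung (2019).

**Lemma A.1.** *There are absolute constants $\gamma>0$ and $\Lambda\ge1$ such that, for any $k\le p^2$, with high probability:*

*(a) $\frac12\|y\|\le\|\mathcal A_0(y)\|_F\le2\|y\|$ for all $\gamma p^2$-sparse $y$;*

*(b) $\|\mathcal A_0(y)\|_F\le\Lambda\|y\|$ for all $y$.*

*Proof.* We may take $k=p^2$. The matrices $A_i-I/p$ are centered, have norm $\sqrt{1-1/p}$, and lie in the traceless subspace, which has dimension $p(p+1)/2-1$.

Let $M$ be traceless with $\|M\|_F=1$, and let $g$ be a standard Gaussian vector. Since $\|g\|$ and $g/\|g\|$ are independent, Jensen's inequality gives $\mathbb E|p\,d_i^\top Md_i|^q\le\mathbb E|g^\top Mg|^q$ for all $q\ge1$. The variable $g^\top Mg$ has subexponential norm $O(1)$, so (F2) gives (a) for small $\gamma$. Splitting $y$ into $O(1/\gamma)$ sparse pieces gives (b). ∎

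On this event, a traceless $G$ has $c=\mathcal A_0^*(G)$, and hence $\|c\|\le\Lambda\|G\|_F$. Moreover,
$$\|\mathcal A(y)\|_F\le\Lambda\|y\|+\frac{|\operatorname{Tr}\mathcal A(y)|}{\sqrt p}\ \text{ for all }y,\qquad\|\mathcal A(y)\|_F\le3\|y\|\ \text{ for $p$-sparse }y. \tag{6}$$

Bounds like the next one are known for vectors with independent entries (Kogan et al., 2024). We give a direct proof for the sphere, which separates compressible from incompressible vectors as in Rudelson and Vershynin (2008).

**Lemma A.2.** *There is $\sigma=\sigma(\varepsilon)\in(0,1)$ such that, for any $k\le(1-\varepsilon)p^2/2$, with high probability $\|\mathcal A_0(y)\|_F\ge\sigma\|y\|$ for all $y$.*

*Proof.* We may take $k=\lfloor(1-\varepsilon)p^2/2\rfloor$. Generate the components by drawing $n=\lfloor(1-\varepsilon/2)p^2/2\rfloor$ of them and deleting an independent uniform set $J$ of size $n-k\ge\varepsilon n/2$. Let $V$ be the matrix whose $n$ columns are the vectorizations $v_i$ of $A_i-I/p$.

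*There are few small singular values.* On the traceless subspace, $v_i$ has covariance $\frac{2}{p(p+2)}$ times the identity. Given the other columns, its squared distance $\rho_i^2$ to their span therefore has mean at least
$$\frac{p(p+1)-2n}{p(p+2)}\ge\frac\varepsilon2.$$
It is a $4$-Lipschitz function of $d_i$. By (F1), with high probability $\rho_i^2\ge\varepsilon/4$ for all $i$. The negative second moment identity (Tao and Vu, 2010) gives
$$\operatorname{Tr}(V^\top V)^{-1}=\sum_i\rho_i^{-2}\le2p^2/\varepsilon.$$
So the eigenvectors of $V^\top V$ with eigenvalue at most $\tau$ span a space $E$ of dimension at most $2\tau p^2/\varepsilon$.

Put $b=1/(8\Lambda)$ and $\xi=b\sqrt{\varepsilon\gamma}/10$. Choose $\tau>0$ with $(2\tau/\varepsilon)\log(1+1/\xi)\le\varepsilon\gamma/32$, and let $\sigma=\min(1/8,\xi\sqrt\tau)$. Call a unit vector $y\in\mathbb R^n$ *bad* if $\|Vy\|\le\sigma$.

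*Bad vectors are spread out.* The coordinates of $y$ of magnitude below $b/p$ have total norm at most $b$. If at most $\gamma p^2$ coordinates remained, Lemma A.1 would give $\|Vy\|\ge(1-b)/2-\Lambda b>1/8$. Hence a bad vector has more than $\gamma p^2$ coordinates of magnitude at least $b/p$.

*Bad vectors do not vanish on $J$.* Let $\mathcal N$ be a maximal $4\xi$-separated set of bad vectors. Every bad vector is within $\xi$ of $E$, so the projections of $\mathcal N$ to $E$ are $2\xi$-separated. Therefore
$$|\mathcal N|\le(1+1/\xi)^{\dim E}\le e^{\varepsilon\gamma p^2/32}.$$
Fix $y\in\mathcal N$. By the Chernoff bound for sampling without replacement, $J$ contains at least $\varepsilon\gamma p^2/4$ of its large coordinates, except with probability $e^{-\varepsilon\gamma p^2/16}$. In that case $\|y_J\|\ge5\xi$. A union bound shows that with high probability every bad vector has $\|y_J\|\ge\xi$. So no bad vector is supported on the $k$ retained indices. ∎

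### A.3 Small Sets of Mixing Components

Some sets of $p/100$ components may be badly conditioned. The next lemma shows that this happens in few directions.

**Lemma A.3.** *There is an absolute constant $C_0$ such that, with high probability, every nonempty $H\subseteq[k]$ with $|H|\le p/100$ satisfies:*

*(a) $\|D_H-\widetilde D_H\|_F^2\le C_0\log p$ for some $\widetilde D_H$ with unit columns and all singular values in $[1/2,3/2]$;*

*(b) the least singular value of $D_H$ is at least $p^{-1/5}$.*

*Proof.* There are at most $p^{p/40}$ such sets. Write $d_i=g_i/\|g_i\|$ with $g_i\sim\mathcal N(0,I/p)$, and let $\Gamma_H$ have columns $g_i$, $i\in H$. With high probability, $\max_i|\|g_i\|-1|=o(1)$.

For fixed $H$, the standard bounds on extreme singular values of Gaussian matrices place those of $D_H$ in $[1/2,3/2]$ with probability at least $1/2$. Then (F1) with $h^2=C_0\log p$ and a union bound give (a).

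For a fixed unit vector $v$, we have $\Pr[\|\Gamma_Hv\|\le3p^{-1/5}]\le(5p^{-1/5})^p$. Take a union bound over $H$ and over a $(1/p)$-net of the unit sphere of $\mathbb R^H$. The total failure probability is at most
$$p^{p/40}(3p)^{p/100}(5p^{-1/5})^p\to0.$$
Since $\|\Gamma_H\|\le2\sqrt p$, every unit $v$ then has $\|\Gamma_Hv\|\ge2p^{-1/5}$. Normalizing the columns gives (b). ∎

**Lemma A.4.** *On the event of Lemma A.3, let $\beta\in\mathbb R^k$ and $\Delta\in\mathcal S_p$ satisfy $\mathcal A(\beta)+\Delta\succeq0$. Then for all $|H|\le p/100$ and $v\in[0,1]^H$,*
$$\sum_{i\in H}v_i(\beta_i)_-\le\big(16\|v\|+p^{0.45}\big)\,\|\mathcal A(\beta_{H^c})+\Delta\|_F.$$

*Proof.* Let $M=\mathcal A(\beta_{H^c})+\Delta$ and $N=D_H^+M(D_H^+)^\top$, where $D_H^+$ is the pseudo-inverse. Conjugating the hypothesis by $D_H^+$ gives $\operatorname{Diag}(\beta_H)+N\succeq0$. Hence $(\beta_i)_-\le|N_{ii}|$.

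By Lemma A.3(a) and Mirsky's inequality, at most $16C_0\log p$ singular values of $D_H$ are below $1/4$. Let $\Pi$ project onto the right singular vectors of the remaining ones. Then $\|\Pi N\Pi\|_F\le16\|M\|_F$.

The matrix $R=N-\Pi N\Pi$ has rank $O(\log p)$, and $\|R\|_F\le\|N\|_F\le p^{2/5}\|M\|_F$ by Lemma A.3(b). So $\|R\|_*\le p^{0.45}\|M\|_F$. The claim follows from $\sum_iv_i|N_{ii}|\le\|v\|\,\|\Pi N\Pi\|_F+\|R\|_*$. ∎

### A.4 Low Rank Implies Sparsity

Koehler and Sohn (2026) also derive their interpolation theorem from a lower bound on a nuclear norm. We obtain ours, with no logarithmic loss, by applying (F1) twice.

**Lemma A.5.** *There are $\sigma_1,\omega\in(0,1)$, depending only on $\varepsilon$, with the following property. Fix $a\in(0,1/100]$ and let $q=\lfloor ap\rfloor$. With high probability,*
$$\delta_{\lfloor\omega q\rfloor}(\mathcal A(y))\ge\sigma_1\|y\|\quad\text{whenever}\quad\|y\|_\infty\le\|y\|/\sqrt q.$$

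*Proof.* Let $\mathcal F$ be the set of unit vectors with $\|y\|_\infty\le q^{-1/2}$, and let $\Omega$ be the event of Lemmas A.1 and A.3. For a subspace $U\subseteq\mathbb R^p$ with orthogonal projection $P_U$, put
$$f(U,r):=\min_{y\in\mathcal F}\delta_r\big(P_U\mathcal A(y)P_U\big).$$
The law of $f(U,r)$ depends on $U$ only through its dimension.

*Step 1: rank zero.* Let $\operatorname{codim}U\le\varepsilon p/4$, so that $k\le(1-\varepsilon/2)(\dim U)^2/2$. The directions of the $P_Ud_i$ are independent and uniform in $U$. With high probability, $\|P_Ud_i\|^2\ge1/2$ for all $i$. Lemma A.2, applied in $U$, shows that with high probability $f(U,0)\ge\sigma_0:=\sigma(\varepsilon/2)/2$.

*Step 2: dependence on $D$.* For $y\in\mathcal F$, the vector $(qy_i^2)_i$ is a convex combination of indicators of sets of size $q$. On $\Omega$, each such set $H$ satisfies $D_HD_H^\top\preceq5I+2EE^\top$ with $E=D_H-\widetilde D_H$. Averaging gives
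$$q\sum_iy_i^2A_i\preceq5I+N,\qquad N\succeq0,\quad\operatorname{Tr}N\le2C_0\log p.$$
So the $(j+1)$-th singular value of $D\operatorname{Diag}(y)$ is at most $\sqrt{T_j/q}$, where $T_j:=5+2C_0(\log p)/(j+1)$.

Let $D,D'\in\Omega$ have associated maps $\mathcal A,\mathcal A'$. Then
$$\mathcal A'(y)-\mathcal A(y)=D'\operatorname{Diag}(y)(D'-D)^\top+(D'-D)\operatorname{Diag}(y)D^\top.$$
Removing the top $j$ singular components of $D'\operatorname{Diag}(y)$ and of $D\operatorname{Diag}(y)$ gives
$$\delta_{2j}\big(\mathcal A'(y)-\mathcal A(y)\big)\le2\sqrt{T_j/q}\,\|D-D'\|_F. \tag{7}$$

*Step 3: raising the rank.* Let $s\in(0,1]$, $r\ge1$ and $\operatorname{codim}U+r\le p/4$. Suppose that $\Pr[f(U',2j)\ge s]\ge3/4$ when $\dim U'=\dim U-r$. We claim that, for an absolute constant $C_1$,
$$\Pr\big[\Omega\text{ and }f(U,r)<s/4\big]\le2\exp\Big(C_1pr\log\frac{C_1}s-\frac{a_0s^2pq}{16T_j}\Big). \tag{8}$$

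On the event in (8), there are $y\in\mathcal F$ and $R$ of rank at most $r$ with $\|P_U\mathcal A(y)P_U-R\|_F<s/4$. With $\lambda=\sum_iy_i/p$, Lemma A.1 gives $\|R-\lambda P_U\|_F\le2\Lambda$. Compressing to $U\cap\ker R$, which has dimension at least $p/4$, gives $|\lambda|\sqrt p\le4\Lambda$. Hence $\|R\|_F\le6\Lambda$.

By (F3) and a discretization of the norm, such matrices have an $(s/4)$-net of size at most $\exp(C_1pr\log(C_1/s))$, consisting of matrices of rank at most $r$. Fix $R$ in this net and a subspace $U'\subseteq U\cap\ker R$ of dimension $\dim U-r$.

Suppose that $D\in\Omega$ has $\|P_U\mathcal A(y)P_U-R\|_F\le s/2$ for some $y\in\mathcal F$. Then $\|P_{U'}\mathcal A(y)P_{U'}\|_F\le s/2$. By (7), every $D'\in\Omega$ with $f(U',2j)\ge s$ satisfies
$$\|D-D'\|_F\ge\frac s4\sqrt{q/T_j}.$$
These $D'$ form a set of measure at least $1/2$. Now (F1) and a union bound over the net give (8).

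*Step 4: two applications.* Let $j_1=\lfloor\sqrt p\rfloor$ and $r_2=\lfloor\omega q\rfloor$, with $\omega\le\varepsilon$ to be chosen.

First apply (8) with $j=0$, $r=2j_1$, $s=\sigma_0$ and $\operatorname{codim}U=r_2$. Its hypothesis holds by Step 1, and the exponent is $O(p^{3/2})-\Theta(p^2/\log p)$. So $f(U,2j_1)\ge\sigma_0/4$ with high probability.

This is the hypothesis of (8) for $j=j_1$, $r=r_2$, $s=\sigma_0/4$ and $U=\mathbb R^p$. Now $T_j\le6$, so the exponent tends to $-\infty$ if $\omega$ is small in terms of $\sigma_0$. The lemma follows with $\sigma_1=\sigma_0/16$. ∎

**Lemma A.6.** *For all $\theta\in(0,1)$ and $\eta\in(0,1/100]$ there is $\zeta=\zeta(\varepsilon,\theta,\eta)>0$ such that the following holds with high probability. If $\|\mathcal A(y)\|_*\le\zeta\sqrt p\,\|y\|$, then $\|y_{H^c}\|\le\theta\|y\|$ for some $H$ with $|H|\le\eta p$.*

*Proof.* Put
$$L=\big\lceil(12/(\sigma_1\theta))^2\big\rceil,\quad\eta_j=\eta(\omega\theta^2/4)^j,\quad n_j=\lfloor\eta_jp\rfloor,\quad\zeta=\sigma_1\theta\sqrt{\eta_L}/4.$$
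We work on the event where (6) holds and Lemma A.5 holds for each $q_j=\lfloor\theta^2\eta_jp\rfloor$, $0\le j<L$.

Suppose a unit vector $y$ is a counterexample, and order its coordinates by decreasing magnitude. For some $j<L$, the block in positions $n_{j+1}+1,\dots,n_j$ has norm at most $L^{-1/2}$. Write $y=y'+y''+y'''$, where $y''$ is this block, $y'$ precedes it and $y'''$ follows it.

Since $y$ is a counterexample, $\|y'''\|>\theta$. Hence
$$\|y'''\|_\infty\le(\eta_jp)^{-1/2}\le\|y'''\|/\sqrt{q_j}.$$
On the other hand, $\mathcal A(y')$ has rank at most $n_{j+1}$, so by (6),
$$\delta_{2n_{j+1}}(\mathcal A(y'''))\le\delta_{n_{j+1}}(\mathcal A(y))+\|\mathcal A(y'')\|_F\le\frac\zeta{\sqrt{\eta_L}}+\frac3{\sqrt L}\le\frac{\sigma_1\theta}2.$$
Since $2n_{j+1}\le\lfloor\omega q_j\rfloor$, this contradicts Lemma A.5. ∎

## Appendix B: The Semi-Definite Program

### B.1 The Constraint Set

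The following is a stable form of (4).

**Proposition B.1.** *There is $C=C(\varepsilon)\ge1$ such that the following holds with high probability. Whenever $\beta\in\mathbb R^k$ and $\Delta\in\mathcal S_p$ satisfy $\mathcal A(\beta)+\Delta\succeq0$, there is a decomposition $\beta=z+y$ with*
$$\|z\|_1+\frac{\sqrt p}C\|y\|\le\sum_i\beta_i+C\sqrt p\,\|\Delta\|_F. \tag{9}$$

*Proof.* Set $\tau=10^{-6}$, $\theta=\tau/(2\Lambda)$ and $\eta=\theta^2/8$, and take $\zeta$ from Lemma A.6. Choose $\kappa\in(0,\eta]$ with $280\Lambda\sqrt\kappa\le\min(\zeta,\theta/2)$, and let $n=\kappa p$. We work on the events of Lemmas A.1, A.3 and A.6.

Suppose first that $\beta$ is $n$-sparse. Lemma A.4, with $H$ the support of $\beta$ and $v=\mathbf 1$, gives $\|\beta_-\|_1\le17\sqrt n\,\|\Delta\|_F$. Since $\|\beta\|_1=\sum_i\beta_i+2\|\beta_-\|_1$, we can take $z=\beta$ and $y=0$.

Otherwise, let $y$ be obtained by clipping the entries of $\beta$ to $[-1,1]$. The statement is homogeneous, so by continuity we may rescale $(\beta,\Delta)$ to make $\|y\|^2=n$. Then $z=\beta-y$ is supported on a set $S$ with $|S|\le n$. Put $Y=\mathcal A(y)$, $e=\|\Delta\|_F$ and
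$$\Phi:=\sum_i\beta_i-\|z\|_1=\operatorname{Tr}Y-2\|z_-\|_1.$$
Since $n=\sqrt{\kappa p}\,\|y\|$, it suffices to prove
$$\Phi\ge n/3-O(\sqrt p\,e). \tag{10}$$

*Two estimates.* The matrix $Y+\Delta$ differs from a positive semi-definite matrix by $\mathcal A(z)$, so it has at most $n$ negative eigenvalues. Also, $\|(Y+\Delta)_-\|_F$ is its distance to the semi-definite cone. Thus for every $Q\succeq0$,
$$\operatorname{Tr}Y_-\le\operatorname{Tr}(Y+\Delta)_-+\|\Delta\|_*\le\sqrt n\,\|Y-Q\|_F+2\sqrt p\,e. \tag{11}$$
Next, let $H\supseteq S$ with $|H|\le p/100$. Lemma A.4 with $v=(y_H)_-$ gives
$$\|(y_H)_-\|^2+\|z_-\|_1\le17\sqrt n\,\big(\|\mathcal A(y_{H^c})\|_F+e\big). \tag{12}$$

*Case 1: $\|Y\|_*\ge280\Lambda n$ or $e\ge\tau\sqrt n$.* By (6),
$$\|\mathcal A(y_{S^c})\|_F\le\|Y\|_F+3\sqrt n,\qquad\sqrt n\,\|Y\|_F\le\Lambda n+\sqrt\kappa\,\|Y\|_*.$$
Write $\operatorname{Tr}Y=\|Y\|_*-2\operatorname{Tr}Y_-$, and use (11) with $Q=0$ and (12) with $H=S$. This yields
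$$\Phi\ge\|Y\|_*-36\sqrt n\,\|Y\|_F-102n-38\sqrt p\,e\ge\tfrac12\|Y\|_*-138\Lambda n-38\sqrt p\,e.$$
If $\|Y\|_*\ge280\Lambda n$, this gives (10). If $e\ge\tau\sqrt n$, then $n\le\sqrt p\,e/\tau$, and (10) follows as well.

*Case 2: $\|Y\|_*<280\Lambda n$ and $e<\tau\sqrt n$.* Now $\|Y\|_*\le\zeta\sqrt p\,\|y\|$, so Lemma A.6 applies. Adding $S$ to the set it provides, we obtain $H\supseteq S$ with $|H|\le2\eta p$ and $\|y_{H^c}\|\le\theta\sqrt n$. Moreover,
$$|\operatorname{Tr}\mathcal A(y_{H^c})|\le\|Y\|_*+\sqrt{|H|\,n}\le\theta\sqrt{pn}.$$
So (6) gives $\|\mathcal A(y_{H^c})\|_F\le\tau\sqrt n$, and (12) gives
$$\|(y_H)_-\|^2+\|z_-\|_1\le34\tau n.$$

Let $w=(y_H)_+\in[0,1]^H$. Then $\|w\|^2\ge(1-\theta^2-34\tau)n$, so $\|w\|\ge0.99\sqrt n$. With $\widetilde D_H$ from Lemma A.3, put $Q=\widetilde D_H\operatorname{Diag}(w)\widetilde D_H^\top$. We have $0\preceq Q\preceq\frac94I$. Since $\widetilde D_H$ has unit columns and $w\ge0$, we also have $\|Q\|_F\ge\|w\|$.

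Lemma A.3(a) gives $\|\mathcal A(w)-Q\|_F=O(\log p)$. Together with (6), this shows
$$\|Y-Q\|_F\le\tau\sqrt n+3\sqrt{34\tau n}+O(\log p)\le0.02\sqrt n.$$
Therefore
$$\operatorname{Tr}Y_+\ge\tfrac49\langle Y,Q\rangle\ge\tfrac49\|Q\|_F\big(\|Q\|_F-0.02\sqrt n\big)\ge0.42\,n.$$
By (11), $\Phi\ge0.42n-0.02n-2\sqrt p\,e-68\tau n$, which gives (10). ∎

### B.2 The Dual and Ellipsoid Fitting

For comparison with the work discussed in Section 1, we record the dual form of Proposition B.1.

**Corollary B.2.** *With high probability, for every $b\in[0,2]^k$ with $\|b-\mathbf 1\|\le\sqrt p/C$ there is $Z\succeq0$ with $d_i^\top Zd_i=b_i$ for all $i$.*

*Proof.* The cone $\{(d_i^\top Zd_i)_i:Z\succeq0\}$ is closed because $\sum_iA_i\succ0$. Its dual cone is $\{\beta:\mathcal A(\beta)\succeq0\}$. For any such $\beta$, (9) gives $\langle b,\beta\rangle\ge\sum_i\beta_i-\|z\|_1-\sqrt p\,\|y\|/C\ge0$. Hence $b$ lies in the first cone. ∎

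### B.3 Proof of Main Theorem 2.1

Let $G$ satisfy (3), and let $B=\mathcal A(\beta)$ be feasible, so that $\sum_i\beta_i=1$. Proposition B.1 with $\Delta=0$ gives
$$\langle G,B\rangle\le\|c\|_\infty\|z\|_1+\|c\|\,\|y\|\le\|c\|_\infty\Big(\|z\|_1+\frac{\sqrt p}C\|y\|\Big)\le\|c\|_\infty.$$
The value $\|c\|_\infty$ is attained by every convex combination of atoms of largest score.

The middle inequality is strict unless $y=0$. So a maximizer has $\|\beta\|_1\le1=\sum_i\beta_i$, which forces $\beta\ge0$. Finally, $\langle c,\beta\rangle=\max_ic_i$ forces $\beta$ to be supported on the indices of largest score. ∎

### B.4 Proof of Theorem 2.2

Note that $g\le c_i\le1$. Write $B^*=\mathcal A(\beta)+\Delta$ with $\Delta\perp W$, and let $e=\operatorname{dist}_F(B^*,\widehat W)$. Since $\|B^*\|_F\le1$, we have $\|\Delta\|_F\le e+\nu$. Also $\sum_j\beta_j\le1+\sqrt p\,\|\Delta\|_F$.

Take $z,y$ from (9), and put $r=\sum_{j\ne i}|z_j|+\sqrt p\,\|y\|/C$. Then
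$$|z_i|+r\le1+2C\sqrt p\,(e+\nu). \tag{13}$$
The atom $A_i$ is feasible for (5) and lies within $\nu$ of $\widehat W$. Comparing it with $B^*$ gives
$$c_i+\frac\mu2(e^2-\nu^2)\le\langle G,B^*\rangle\le c_iz_i+(c_i-g)r+e+\nu. \tag{14}$$
Combining (13) and (14), we get
$$gr+\frac\mu2(e^2-\nu^2)\le3C\sqrt p\,(e+\nu).$$
As $\mu=\sqrt p/\nu$, this implies $e\le(6C+1)\nu$, and then $r=O(\sqrt p\,\nu/g)$. Now (13) bounds $z_i$ from above and (14) bounds it from below, so $|z_i-1|=O(\sqrt p\,\nu/g)$.

By (6), $\|\mathcal A(y)\|_F\le(\Lambda+\sqrt{k/p})\|y\|\le\sqrt p\,\|y\|$. Therefore
$$\|B^*-A_i\|_F\le|z_i-1|+Cr+e+\nu=O(\sqrt p\,\nu/g).\qquad∎$$

### B.5 Proof of Corollary 2.3

Let $\phi_i$ be the cumulant generating function of $\alpha_i$. By independence, $G=\mathcal A(w)$ with $w_i=\phi_i''(\langle t,d_i\rangle)$. The number $\phi_i''(s)$ is the variance of $\alpha_i$ under an exponential tilt whose density is at least $e^{-2K|s|}$. Also $|\phi_i'|\le K$. Hence
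$$e^{-2K|s|}\le\phi_i''(s)\le K^2,\qquad\int_{\mathbb R}\phi_i''\le2K.$$

Condition on $t$ and put $N=k\sqrt p/\|t\|\in[\sqrt p,\,p/C']$. The variables $\langle t,d_i\rangle$ are independent. Their density is at most $N/(2k)$ everywhere and at least $N/(5k)$ on $[-1,1]$. Thus $\sum_iw_i$ has mean at most $KN$ and variance at most $K^3N$. With high probability,
$$\sum_iw_i\le2KN\qquad\text{and}\qquad\max_iw_i\ge e^{-2K}.$$

Let $\lambda=\sum_iw_i/p\le2K/C'$. The scores of $G-\lambda I=\mathcal A_0(w)$ satisfy $c_i\ge w_i-\lambda$. Together with Lemma A.1, this gives
$$\max_ic_i\ge e^{-2K}-\lambda,\qquad\min_ic_i\ge-\lambda,\qquad\|c\|\le\Lambda^2\|w\|\le\Lambda^2\sqrt{2K^3p/C'}.$$
So (3) holds when $C'$ is large.

It remains to exclude ties. For $i\ne j$, the difference $c_i-c_j$ is a real-analytic function of $D$ on a connected manifold. Take orthonormal $v,v'\perp t$, and set $d_j=v$ and all other components equal to $v'$. Then $c_i-c_j\ge k-1-K^2>0$. So this function is nonzero almost surely. ∎

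### B.6 Proof of Theorem 2.4

*Lower bound.* Let $\ell=4\sqrt{(\log p)/p}$. With high probability, Theorem 2.1 holds and $|\langle d_i,d_j\rangle|\le\ell$ for all $i\ne j$. Fix such a $D$ and an index $i$, and put
$$h=\max(65,30C)\,\big(\log p+\sqrt{k/p}\,\big)=O(\sqrt p).$$

Write $u=\rho d_i+\sqrt{1-\rho^2}\,v$, where $v$ is uniform on the unit sphere of $d_i^\perp$ and independent of $\rho$. The density of $\sqrt p\,\rho$ at $s$ is at least $e^{-s^2}/3$ for $s^2\le p/2$. Hence $h\le p\rho^2\le2h$ with probability at least $e^{-2h}$. By a union bound and Markov's inequality, with probability at least $1/2$,
$$\max_j|\langle v,d_j\rangle|\le\ell\qquad\text{and}\qquad\sum_j\langle v,d_j\rangle^4\le10k/p^2.$$

On both events, $c_j\le4\ell^2<\rho^2=c_i$ for $j\ne i$, and
$$\sum_{j\ne i}c_j^2\le8k\rho^4\ell^4+80k/p^2\le100k/p^2.$$
Thus
$$\frac{C\|c\|}{\sqrt p}\le\frac{C\rho^2}{\sqrt p}+\frac{10C\sqrt{k/p}}p<\rho^2.$$
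Theorem 2.1 gives $\pi_i\ge e^{-2h}/2$.

*Upper bound.* Fix $u$. Let $s_j=\pm1$ according to whether $\xi_j=p\langle u,d_j\rangle^2$ is above or below the median of its distribution. By rotational symmetry about $u$,
$$\mathbb E\,s_jA_j=\frac a{p-1}\,(uu^\top-I/p),\qquad a:=\mathbb E\,s_j\xi_j\le1.$$
The number $a$ is the mean absolute deviation of $\xi_j$ from its median. It is bounded away from zero because $\xi_j$ converges in law to $\chi_1^2$.

Bernstein's inequality and a net of the sphere give an absolute constant $C_2\ge1$ with the following property. With probability at least $1-4e^{-p}$, both $\sum_jA_j$ and $\sum_js_jA_j$ are within $C_2\sqrt{k/p}$ of their means in operator norm. Call this event $\mathcal E$.

Let $b=\sqrt{k/p}/(4C_2)$. If $b<1$, the claimed bound is trivial for $C'\ge4C_2$. Otherwise, on $\mathcal E$ the matrix $M=\sum_j(1+bs_j)A_j$ has $\operatorname{Tr}M\le2k$ and
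$$M\succeq\frac{abk}{p-1}uu^\top+\Big(\frac kp-\frac{bk}{p(p-1)}-\frac k{2p}\Big)I\succeq\frac{abk}p\,uu^\top.$$
So $M/\operatorname{Tr}M$ is feasible and has value at least $ab/(2p)$. On $\mathcal E$, the atom $A_i$ can therefore be a maximizer only if $\xi_i\ge ab/2$.

By Fubini's theorem and Markov's inequality, with high probability $\Pr[\mathcal E^c\mid D]\le e^{-p/2}$. For such $D$ and all $i$, we obtain $\pi_i\le e^{-p/2}+2e^{-ab/4}$, which is the required bound. ∎

### B.7 Proof of Proposition 2.5

(a) The atoms are almost surely linearly independent. So some $G$ has $c_i=1$ for $i\le p$ and $c_i=0$ otherwise. Since $\sum_{i\le p}A_i\succ0$, the matrix
$$\frac{1+s}p\sum_{i\le p}A_i-sA_k$$
is feasible for small $s>0$. Its value $1+s$ exceeds that of every atom.

(b) This is a local form of the non-identifiability result of Wang and Seigal (2026). Let $F_1,\dots,F_l$ be a basis of $W^\perp$ in $\mathcal S_p$. Almost surely $l\le p-2$.

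Fix $i$. The vectors $F_1d_i,\dots,F_ld_i$ are orthogonal to $d_i$, and they are linearly independent. Indeed, if $F\in W^\perp$ and $Fd_i=0$, then $F$ is a quadratic form on $d_i^\perp$ that vanishes at the projections of the other $k-1\ge\binom p2$ components. Almost surely, the only such form is $F=0$.

By the implicit function theorem, the set $\{v:\|v\|=1,\ vv^\top\in W\}$ is a manifold of dimension $p-1-l\ge1$ near $d_i$. Each of its points gives a feasible matrix $vv^\top$. Let $w\ne0$ be a tangent vector at $d_i$. If $A_i$ is a maximizer, then $d_i^\top Gw=0$. Hence the objectives for which some atom is a maximizer lie in a union of $k$ hyperplanes. ∎
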